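# Paying Only Logarithmically for the Number of Agents: The Optimal Many-Player Rate in Independent Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of players $m$ affects the cost of learning Markov equilibria when each player has its own $d$-dimensional linear features. Known online sample complexity bounds for this model are polynomial in $m$. We give an algorithm that learns an $\epsilon$-approximate Markov coarse correlated equilibrium (CCE) from $\widetilde O(H^7d^4\log(A)\,\epsilon^{-3})$ episodes, where $H$ is the horizon and $A$ is the largest number of actions. The bound is only *polylogarithmic in $m$* and does not involve the number of states. It improves the bound $\widetilde O(m^4H^{10}d^4\log(A)\,\epsilon^{-4})$ of Cui, Zhang and Du (2023), and we obtain the same improvement for Markov correlated equilibria (CE). We assume linearity against opponents who act on their own features, and we prove that this follows from exact linearity against optimistic exponential-weights policies. Finally, we show that $\widetilde\Omega(\min\{m,1/\epsilon\}\,\epsilon^{-2})$ episodes are necessary, even when $H=A=2$ and $d=8$. The optimal rate with many players is therefore $\epsilon^{-3}$, in contrast with the tabular rate $\epsilon^{-2}$.

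## 1 Introduction

Road networks, markets and many other targets of multi-agent reinforcement learning (MARL) have a very large number of participants. Such systems are usually modeled as Markov games (Shapley, 1953). A basic problem is to determine how the data needed to find an equilibrium grows with the number of players $m$.

In tabular games it hardly grows at all. A Markov CCE of a game with $S$ states can be learned from $\widetilde O(H^6S^2A\epsilon^{-2})$ episodes, with $m$ appearing only inside logarithms (Cui et al., 2023; Wang et al., 2023). All players explore the same states, so every episode is useful to all of them.

To handle large state spaces, the same two papers introduced *independent* linear function approximation, in which each player models its marginal $Q$-function with its own features. This avoids an exponential dependence on $m$, but a polynomial one remains. The players now explore $m$ different feature spaces, and existing algorithms retrain the joint policy whenever any one player finds a new direction. Every bound in this line of work, including the later refinement of Dai et al. (2024), pays at least $m^2$ in the online setting. We therefore ask:

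> *Can Markov equilibria be learned with independent linear features at a cost that is only polylogarithmic in the number of players, and if so, at what rate?*

We show that they can, and that the best possible rate is $\epsilon^{-3}$.

### 1.1 Main Contributions and Technical Novelties

**1. Sample complexity polylogarithmic in the number of players.** Our algorithm learns a Markov CCE from $\widetilde O(H^7d^4\log(A)\epsilon^{-3})$ episodes, and a Markov CE with one more factor of $A$. Both bounds are smaller than those of Cui et al. (2023, Theorems 1 and 2) by a factor of $m^4H^3/\epsilon$, up to logarithms. Two ideas are responsible.

- **Influence is nested.** Each player's features partition the states into *cells*. Linearity forces a player's reward on a cell to depend only on what is played on cells that contain it. Moreover, actions affect the transitions on at most $2d$ cells, however large $m$ is. Only these cells ever trigger retraining.
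- **Local replay and freezing.** Every other cell is solved at most once between retrainings, by replaying the dyadic time window in which it was visited often. A simple span test lets a player certify that no unsolved cell, of any player, can later change its reward.

**2. A reduction between linearity assumptions.** Suppose the game is exactly linear against the policies obtained from one exponential-weights step on a linear function plus an elliptical bonus. We prove that it is then linear against every opponent who acts as a function of its available feature vectors. This is the assumption we use.

**3. A matching lower bound.** Any algorithm needs $\widetilde\Omega(\min\{m,1/\epsilon\}\epsilon^{-2})$ episodes, even if the game is linear against all Markov policies. Thus our dependence on $\epsilon$ is optimal for $m\ge1/\epsilon$, and every $\epsilon^{-2}$ guarantee must be at least nearly linear in $m$.

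| Result | Access | Equilibrium | Sample complexity |
|---|---|---|---|
| Cui et al. (2023) | online | CCE | $m^4H^{10}d^4\epsilon^{-4}$ |
| Cui et al. (2023) | online | CE | $m^4H^{10}d^4A\epsilon^{-4}$ |
| Wang et al. (2023) | online | CCE | $m^2H^6d^4A^5\epsilon^{-2}$ |
| Dai et al. (2024) | online | CCE | $m^4H^6d^5\log(S)\epsilon^{-2}$ |
| Fan et al. (2024) | local simulator | CCE | $m^2H^6d^3\min\{d^{-1}\log S,A\}\epsilon^{-2}$ |
| **Theorem 1** | online | CCE | $H^6d^4(\epsilon^{-3}+H\epsilon^{-2})$ |
| **Theorem 2** | online | CE | $H^6d^4A(\epsilon^{-3}+H\epsilon^{-2})$ |
| **Theorem 3** (lower bound) | online | CCE, CE | $\min\{m,\epsilon^{-1}\}\epsilon^{-2}$ |

*Table 1: Bounds for independent linear Markov games. Logarithmic factors other than $\log S$ are omitted. The papers assume linearity for different policy classes; see Section 3.*

### 1.2 Related Work

**Tabular Markov games.** V-learning finds non-Markov equilibria without enumerating joint actions (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). Daskalakis et al. (2023) learn Markov CCE by backward induction with one exploration policy per state. Our outer loop follows that scheme. Policy replay itself comes from single-agent RL (Agarwal et al., 2020; Zanette and Wainwright, 2022).

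**Independent function approximation.** Table 1 lists the closest results. Gai and Shi (2026) study a robust version of the model under different sampling protocols, assuming linearity against all Markov policies. Wang et al. (2023, Appendix D) observed that this all-policy assumption leaves at most $dm$ states with controlled transitions. Proposition 2 builds on their idea of perturbing a policy locally. It needs a weaker assumption, removes the factor $m$, and also describes the rewards.

**Comparison with Cui et al. (2023) and the $\epsilon^{-2}$ bounds.** Our improvement has three qualifications.

1. Cui et al. prove an agnostic guarantee in terms of a transfer error on the policies met during a run. We assume linearity on a fixed policy class and tolerate small perturbations of rewards and transitions. We do not recover their agnostic guarantee.
2. Our algorithm preprocesses the known features. This takes no samples, but its running time is polynomial in $S$.
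3. Our CCE bound is the smallest in Table 1 once $m^2\gtrsim H+1/\epsilon$. With few players the $\epsilon^{-2}$ bounds can be better.

**Borrowed tools.** Our bandit subroutine combines the fixed-point reduction for swap-type regret (Blum and Mansour, 2007; Gordon et al., 2008), design-based exploration (Bubeck et al., 2012) and a variance bonus (Bartlett et al., 2008; Liu et al., 2024). Giving unknown states the maximal reward is the R-max principle (Brafman and Tennenholtz, 2002). The span test resembles the disjoint-subsequence argument of Russo and Van Roy (2013). Secrets that must be found in order are a standard device in query lower bounds (Hirsch et al., 1989).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $m,H,d,1/\epsilon,1/\delta$ and in the displayed quantity. They never hide a dependence on $S$.

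## 2 Preliminaries

A Markov game has $m\ge2$ players, horizon $H$, a finite state space $\mathcal S$ of arbitrary size $S$, and action sets $\mathcal A_i$ of size at most $A$. Each episode begins at a fixed state $s_1$. At step $h$ the players choose a joint action $\mathbf a_h$. Player $i$ receives a random reward $r_{h,i}\in[0,1]$ with mean $R_{h,i}(s_h,\mathbf a_h)$, and the next state is drawn from $P_h(\cdot\mid s_h,\mathbf a_h)$. The learner has no simulator, and sample complexity counts episodes.

**Policies and values.** A *rule* for player $i$ maps states to distributions on $\mathcal A_i$. A Markov policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on joint actions for every step and state. We write $V^\pi_{h,i}(s)$ for player $i$'s expected total reward from state $s$ at step $h$.

**Deviations and equilibria.** A strategy modification $\psi$ for player $i$ replaces the recommended action $a$ at step $h$ and state $s$ by $\psi_h(s,a)$. The resulting policy is $\psi\diamond\pi$. The modification is *coarse* if $\psi_h(s,a)$ does not depend on $a$. A best response can always be taken to be a coarse modification.

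**Definition 1.** A Markov policy $\pi$ is an $\epsilon$-approximate Markov CE if $V_{1,i}^{\psi\diamond\pi}(s_1)-V^\pi_{1,i}(s_1)\le\epsilon$ for every player $i$ and modification $\psi$. It is an $\epsilon$-approximate Markov CCE if this holds for all coarse modifications.

## 3 The Structure of Independent Linear Markov Games

Each player has a known feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$. For opponents' rules $\pi_{-i}$ and a function $V$ on states, let
$$Q_{h,i}^{\pi_{-i},V}(s,a_i)=\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(\cdot\mid s)}\big[R_{h,i}(s,\mathbf a)+(P_hV)(s,\mathbf a)\big].$$

**Definition 2.** Fix a class of rules for each player. The game is *linear for these classes* if $Q_{h,i}^{\pi_{-i},V}$ has the form $\langle\phi_i(\cdot,\cdot),\theta\rangle$ for all $h$ and $i$, all $V:\mathcal S\to[0,H-h]$, and all choices of opponents' rules from the classes.

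**Menus and cells.** The *menu* of player $i$ at $s$ is the set $X_i(s)=\{\phi_i(s,a):a\in\mathcal A_i\}$. Its *cell* at $s$ is $C_i(s)=\{s':X_i(s')=X_i(s)\}$. Cells are subsets of $\mathcal S$, and one set may be a cell of several players. A *menu rule* draws a vector from the menu, using a distribution that depends only on the menu, and then plays a uniformly random action with that feature vector.

**Assumption 1.** The game is linear for menu rules.

This assumption is implied by linearity for a small parametric family.

**Proposition 1.** *Let $H\ge2$. For each player $j$, fix $w_j\in\mathbb R^d$ and a nonempty open set $O_j$ of positive definite matrices. Suppose the game is linear for the rules*
$$\pi_j^\Lambda(a\mid s)\propto\exp\big(\langle\phi_j(s,a),w_j\rangle+\|\phi_j(s,a)\|_\Lambda\big),\qquad\Lambda\in O_j.$$
*Then Assumption 1 holds.*

The algorithm of Cui et al. (2023) feeds clipped scores $\langle\phi,\theta\rangle+\beta\|\phi\|_{\Sigma^{-1}}$ to a no-regret oracle. With exponential weights as the oracle, $\theta=0$, and $\Sigma$ large enough that no clipping occurs, one update gives rules of exactly this form. Hence exact linearity on the parametric family underlying their algorithm implies Assumption 1. Wang et al. (2023) require less, namely linearity for linear argmax rules.

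We allow the true game to differ slightly from a linear one.

**Definition 3.** A game is *$\nu$-close to linear* if some *reference game* with the same states, actions and features satisfies Assumption 1, and at every step, state and joint action the two games differ by at most $\nu$ in mean rewards and in the total variation distance between transitions.

**Example 1.** Tabular games and congestion games, with the features used by Cui et al. (2023), satisfy Assumption 1. A game with a state abstraction of uniform error $\nu$ is $\nu$-close to linear for one-hot features of the abstract state and action. Its reference game copies one representative of each abstract state.

Since we only play mixtures of menu rules, we identify actions with menu vectors. Thus $R_{h,i}(s,\mathbf x)$ and $P_h(\cdot\mid s,\mathbf x)$ denote averages over the joint actions with feature vectors $\mathbf x=(x_1,\dots,x_m)$.

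**Definition 4.** A cell $D$ is a *hub* if both of the following hold:

1. For every player, $D$ is a union of that player's cells.
2. For $i=1$ or $i=2$, some function $\langle\phi_i(\cdot,\cdot),\theta\rangle$ vanishes at all states outside $D$ but is not identically zero.

The *members* of $D$ are the players who have $D$ as a cell.

**Proposition 2.** *Under Assumption 1 the following hold.*

*(a) Let the opponents of player $i$ use menu rules, and let $C$ be a cell of one of them. Suppose $X_i(s)$ lies in the span of the menus $X_i(s')$, $s'\notin C$. Then changing that opponent's rule on $C$ does not change the expected reward of any action of player $i$ at $s$. In particular, this applies whenever $C\not\supseteq C_i(s)$.*

*(b) The hubs are disjoint, and there are at most $2d$ of them.*

*(c) Let $h<H$. If $s$ lies in no hub, then $P_h(\cdot\mid s,\mathbf x)$ does not depend on $\mathbf x$. If $s$ lies in a hub $D$, then it depends only on $D$ and the vectors of the members of $D$.*

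Both propositions are proved in Appendix A. Proposition 2 does not reduce the game to a tabular one with $\mathrm{poly}(d)$ states. A hub can lead to arbitrarily many states, and different groups of players can interact through their rewards in different places. Theorem 3 shows that this makes learning strictly harder.

## 4 Algorithms and Analyses for Linear Markov Games

### 4.1 Global Replay and Local Replay

Earlier algorithms use policy replay globally: when one player's coverage improves, the entire policy is recomputed. The new equilibrium may give every player a different value, so the work done at earlier steps is lost.

We restart only when the probability of reaching some hub doubles, which happens $\widetilde O(dH)$ times. A period between restarts is an *epoch*. By Proposition 2(c), a player whose current cell is not a hub only needs to optimize its immediate reward. These one-step problems are solved *while* the hubs at earlier steps are being trained.

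If a cell is visited often during a time window, we replay that window, learn an equilibrium on the cell, and *freeze* it for the rest of the epoch. Any cell containing it was visited at least as often and is frozen no later. By Proposition 2(a), the frozen equilibrium therefore stays valid. On rarely visited cells, players use linear regression. Each player is uncertain in only a small fraction of the episodes, and nobody waits for anybody else.

### 4.2 Algorithm

For a menu $X$, let $\Psi(X)$ be the set of constant maps $X\to X$ when learning a CCE, and the set of all maps $X\to X$ when learning a CE. Put $\kappa=\log(2A)$ in the first case and $\kappa=A\log(2A)$ in the second, so that $\log|\Psi(X)|\le\kappa$. For a large universal constant $c_0$, set
$$\iota=\Big\lceil c_0\log\frac{2mHd\kappa}{\epsilon\delta}\Big\rceil,\qquad L=\kappa+\iota,\qquad\alpha=\frac{\epsilon}{100H},\qquad\beta=3\sqrt{d\iota},$$
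$$T=\Big\lceil\frac{32dL}{\alpha^2}\Big\rceil,\qquad n=\Big\lceil10^4d^2L\Big(\frac{H^2}{\alpha^2}+\frac{\iota}{\alpha^3}\Big)\Big\rceil,\qquad b(k)=\frac{17dLH^2}{\alpha k}.$$

Each player writes its features in a basis of maximal volume chosen among its own feature vectors (Awerbuch and Kleinberg, 2008). By Cramer's rule all coordinates then lie in $[-1,1]$. Hence $\|x\|^2\le d$ for every feature vector, and every $[0,1]$-valued linear function has a parameter with $\|\theta\|^2\le d$.

**Bandit subroutine.** Protocol 1 receives feedback only in *active* rounds. Matrix inverses are taken on the span of $X$. The distribution $\lambda$ exists by the theorem of Kiefer and Wolfowitz (1960).

> **Protocol 1: Bandit$(X,\gamma)$**
>
> Let $\eta=\gamma/(4d)$ and let $q_1$ be uniform on $\Psi(X)$. Choose a distribution $\lambda$ on $X$ with $\max_{x\in X}\|x\|^2_{(\mathbb E_\lambda xx^\top)^{-1}}\le d$. In round $t$:
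>
> 1. Let $\bar p_t$ be a stationary distribution of the chain $x\mapsto\psi(x)$, $\psi\sim q_t$. Set $p_t=(1-\gamma)\bar p_t+\gamma\lambda$, $\Gamma_t=\mathbb E_{p_t}xx^\top$ and $z_t(\psi)=\mathbb E_{\bar p_t}\psi(x)$.
> 2. If the round is active, play $x_t\sim p_t$, observe $y_t\in[0,1]$, and set $\tilde g_t(\psi)=z_t(\psi)^\top\Gamma_t^{-1}x_ty_t+4\eta\|z_t(\psi)\|^2_{\Gamma_t^{-1}}$. Otherwise set $\tilde g_t=0$.
> 3. Set $q_{t+1}(\psi)\propto q_t(\psi)e^{\eta\tilde g_t(\psi)}$.

The following objects are kept separately for each step $l\in[H]$.

**Frozen cells.** Cells that are frozen together form a *cohort*. A cohort stores a list of rounds. For each round $t$, each of its cells $C$, and each player $i$ who has $C$ as a cell, it stores a distribution $p^t_{i,C}$ on the menu.

**Unfrozen cells.** Player $i$ keeps $T\iota$ *buckets*, each a set of states. It also keeps a list of pairs $(x,r)$, which defines $\Sigma_{l,i}=I+\sum xx^\top$ and $\hat\theta_{l,i}=\Sigma_{l,i}^{-1}\sum xr$. For player $i$, a state $s$ is

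- *settled* if, for every bucket, $X_i(s)$ lies in the span of player $i$'s menus at the states of that bucket;
- *wide* if $\beta\|x\|_{\Sigma_{l,i}^{-1}}>\alpha$ for some $x\in X_i(s)$;
- *resolved* if $C_i(s)$ is frozen, or if $s$ is settled and not wide.

These properties are evaluated at the start of each episode.

**Current play at step $l$.** One round is drawn uniformly from each cohort, independently across cohorts and steps. Players whose cell is frozen sample independently from the stored distributions. Any other player picks the vector maximizing $\|x\|_{\Sigma_{l,i}^{-1}}$ if the state is wide, and the vector maximizing $\langle x,\hat\theta_{l,i}\rangle$ otherwise. Ties are broken by a fixed order on vectors. Given the drawn rounds, everybody uses a menu rule.

**Optimistic returns.** Set $\tilde r_{l,i}=0$ if $C_i(s_l)$ is a hub. Otherwise set $\tilde r_{l,i}=r_{l,i}$ if $s_l$ is resolved for player $i$, and $\tilde r_{l,i}=1$ if it is not. Suppose an episode visits hub $D$ at step $h$. Let $\tau>h$ be the next step at which it visits a hub, and call that hub $D_\tau$. If there is none, let $\tau=H+1$. With the values $\overline W$ computed in Algorithm 1, and $\overline W_{H+1,i}=0$, define
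$$Y_i=r_{h,i}\mathbf 1\{i\text{ is a member of }D\}+\sum_{l=h+1}^{\min\{\tau,H\}}\tilde r_{l,i}+\overline W_{\tau,i}(D_\tau)\in[0,2H].\tag{1}$$

We add a step $0$ with a single state that leads to $s_1$, and treat it as a hub without members. Let $\mathcal D$ be the set of all step-hub pairs $(h,D)$, so that $|\mathcal D|\le3dH$.

> **Algorithm 1: Policy Replay with Local Freezing (PReLF)**
>
> For each $(h,D)\in\mathcal D$, initialize an arbitrary policy $\mu_{h,D}$ and a record $c_{h,D}=0$. Repeat the following epoch.
>
> 1. Delete all cohorts, buckets, regression lists and visit counts.
> 2. For $h=H,\dots,0$ and each hub $D$ of step $h$:
>    - (a) Each member starts Bandit on its menu with $\gamma=\alpha/H$.
>    - (b) Run $n$ *training episodes*. Before step $h$, follow $\mu_{h,D}$. At step $h$, the members use their bandits if $s_h\in D$, and all other choices are uniform on the menu. After step $h$, use the current play.
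>    - (c) Each training episode with $s_h\in D$ is one active bandit round, with feedback $Y_i/(2H)$. The other episodes are not rounds. After every training episode, call LocalUpdate$(l)$ for all $l>h$.
>    - (d) Let $n_{h,D}$ be the number of rounds and $\widehat W_{h,i}(D)$ the average of $Y_i$ over them. Freeze $D$ at step $h$ as a cohort storing these rounds. For every player, set $\overline W_{h,i}(D)=\min\{H,\widehat W_{h,i}(D)+b(n_{h,D})\}$. If $n_{h,D}=0$, store one uniform round and set $\overline W_{h,i}(D)=H$.
> 3. Let $\pi$ follow the current play on frozen cells and maximize $\langle x,\hat\theta_{l,i}\rangle$ on unfrozen cells.
> 4. Run $\pi$ for $n$ episodes, and let $n'_{h,D}$ count the visits to $(h,D)$. Wherever $n'_{h,D}>2c_{h,D}$, set $\mu_{h,D}=\pi$ and $c_{h,D}=n'_{h,D}$. If no record changes, output $\pi$.

> **Algorithm 2: LocalUpdate$(l)$**
>
> Number the episodes for which LocalUpdate$(l)$ has been called in this epoch $1,2,\dots,t$, where $t$ is the latest.
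>
> 1. For each player $i$ for whom $s_l$ was unresolved: if $s_l$ was not settled, add it to the first bucket whose span does not contain $X_i(s_l)$. Otherwise add the played vector and its reward to the regression list.
> 2. For each power of two $2^a$ dividing $t$, in increasing order, let $I=\{t-2^a+1,\dots,t\}$.
>    - (a) Let $\mathcal K$ be the set of unfrozen cells visited at step $l$ in at least $T$ episodes of $I$. Start one copy of Bandit with $\gamma=\alpha$ for each $C\in\mathcal K$ and each player who has $C$ as a cell.
>    - (b) Run $|I|$ *replay episodes*. Each follows the policy of a uniformly random episode of $I$ until step $l$. There the bandits act on cells in $\mathcal K$, and the current play is used on all other cells.
>    - (c) Every replay episode is a round for every bandit. It is active for the bandits whose cell contains $s_l$, with feedback $r_{l,i}$.
>    - (d) Freeze $\mathcal K$ as a cohort storing the distributions of all $|I|$ rounds.

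### 4.3 Decentralized Implementation

The hubs are computed once from the feature maps. After that, PReLF needs shared randomness but no communication. A hub is a union of cells of every player, so each player recognizes it from its own menu. The replay schedule is fixed, and each player can count the visits to its own cells. Buckets, regressions and returns use only a player's own features, actions and rewards.

### 4.4 Guarantees

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Suppose the game satisfies Assumption 1 or, more generally, is $\nu$-close to linear with $\nu\le\epsilon/(500H^3\sqrt{d\iota})$. With probability at least $1-\delta$, PReLF with constant maps outputs an $\epsilon$-approximate Markov CCE. The number of episodes is always at most*
$$\widetilde O\big(H^6d^4\log(2A)\,(\epsilon^{-3}+H\epsilon^{-2})\big)\le\widetilde O\big(H^7d^4\log(2A)\,\epsilon^{-3}\big).$$

**Theorem 2.** *Under the same conditions, with probability at least $1-\delta$, PReLF with all maps outputs an $\epsilon$-approximate Markov CE. The number of episodes is always at most $\widetilde O\big(H^6d^4A\,(\epsilon^{-3}+H\epsilon^{-2})\big)$.*

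The two theorems are proved together in Appendix B.

## 5 A Matching Lower Bound for Many Players

**Theorem 3.** *There are universal constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $m\ge c^{-1}\log(1/\epsilon)$, there is a family of $m$-player games with $H=2$, $A=2$ and the same features of dimension $8$, each linear for all rules. Any algorithm that plays at most $N$ episodes, and outputs an $\epsilon$-approximate Markov CCE with probability at least $2/3$ on every game of the family, has*
$$N\ge\frac{c\,\min\{m,1/\epsilon\}}{\epsilon^2\log^8(1/\epsilon)}.$$

The bound holds for centralized algorithms, and it applies to CE because every CE is a CCE.

In the construction, each group of players has a secret password. Learning it takes about $\epsilon^{-2}$ visits to the group's states, and these states are rare until the previous password has been entered. The main difficulty is that a correlated policy might spread over many groups, so that no single player has much to gain. We prevent this by rounding the index of the next group at a random dyadic scale. The proof is in Appendix C.

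## 6 Conclusion

We have shown that Markov CCE and CE of independent linear Markov games can be learned with a number of episodes polylogarithmic in the number of players, and that $\epsilon^{-3}$ is the optimal rate for such a guarantee. Three questions remain open.

1. Is the lower bound $m\epsilon^{-2}$ attainable when $m\ll1/\epsilon$?
2. Does a polylogarithmic dependence on $m$ remain possible if linearity holds only for linear argmax rules, or only up to a transfer error?
3. What is the optimal dependence on $d$ and $H$, and can the hubs be found without scanning the state space?

## Appendix A. Properties of Independent Linear Markov Games

Taking $V=0$ in Definition 2 shows that expected rewards are linear in $\phi_i$. Taking differences and linear combinations shows that, for $h<H$, the expectation of $P_hV$ is linear in $\phi_i$ for every $V:\mathcal S\to\mathbb R$.

**Proof of Proposition 1.** The function $Q_{h,i}^{\pi_{-i},V}$ is multilinear in the opponents' rules, and the functions $\langle\phi_i,\theta\rangle$ form a vector space. It therefore suffices to show that every menu rule of player $j$ lies in the linear span of $\{\pi_j^\Lambda:\Lambda\in O_j\}$. Let $\mathcal X=\bigcup_sX_j(s)$.

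*Step 1: the functions $\Lambda\mapsto\|x\|_\Lambda$, $x\in\mathcal X$, are linearly independent on the positive definite cone.* Since $H\ge2$, we can take $h=1$ and $V\equiv1$ to find $\theta$ with $\langle x,\theta\rangle=1$ on $\mathcal X$. So the vectors of $\mathcal X$ are nonzero and pairwise non-collinear. A relation $\sum_xc_x\|x\|_\Lambda=0$ extends by continuity to $\Lambda=uu^\top$, giving $\sum_xc_x|\langle x,u\rangle|=0$ for all $u$. At a point $u$ orthogonal to $x$ and to no other vector of $\mathcal X$, only $|\langle x,\cdot\rangle|$ fails to be differentiable. Hence $c_x=0$.

*Step 2: the functions $y_x(\Lambda)=\exp(\langle x,w_j\rangle+\|x\|_\Lambda)$ satisfy no nonzero polynomial relation on $O_j$.* Such a relation would have the form $\sum_{\mathbf n}c_{\mathbf n}\exp(\sum_xn_x\|x\|_\Lambda)=0$, over finitely many distinct integer vectors $\mathbf n$. By analyticity it would hold on the whole cone. By Step 1, the differences of the exponents are nonzero analytic functions, so the exponents take distinct values $a_{\mathbf n}$ at some $\Lambda_0$. Substituting $\Lambda=t^2\Lambda_0$ gives $\sum_{\mathbf n}c_{\mathbf n}e^{ta_{\mathbf n}}=0$ for all $t>0$. Thus every $c_{\mathbf n}$ is zero.

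*Step 3: duality.* Suppose $\sum_{s,a}c(s,a)\pi_j^\Lambda(a\mid s)=0$ for all $\Lambda\in O_j$. Let $\omega_s(x)$ be the fraction of actions with feature vector $x$ at $s$, and let $\bar c_s(x)$ be the average of $c(s,a)$ over these actions. Group the states by $\omega_s$. By Step 2, the following is an identity of rational functions of $y$:
$$\sum_\omega\frac{N_\omega(y)}{\ell_\omega(y)}=0,\qquad\ell_\omega(y)=\sum_x\omega(x)y_x,\qquad N_\omega(y)=\sum_x\Big(\sum_{s:\,\omega_s=\omega}\bar c_s(x)\Big)\omega(x)y_x.$$
The linear forms $\ell_\omega$ are pairwise non-proportional, because their coefficients sum to one. Clearing denominators shows that $\ell_\omega$ divides $N_\omega$. So $N_\omega=\lambda_\omega\ell_\omega$ for constants with $\sum_\omega\lambda_\omega=0$. Equivalently, $\sum_{s:\,\omega_s=\omega}\bar c_s(x)=\lambda_\omega$ for every $x$ in the support of $\omega$.

A menu rule uses one distribution on this support for all states of the group. The functional $c$ therefore takes the value $\sum_\omega\lambda_\omega=0$ on it. Thus every functional that annihilates the rules $\pi_j^\Lambda$ annihilates all menu rules. ∎

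**Proof of Proposition 2.** (a) The change in player $i$'s expected reward has the form $\langle\phi_i,\theta\rangle$ and vanishes at all states outside $C$. So $\theta$ is orthogonal to the menus of those states, and hence to $X_i(s)$. If $C\not\supseteq C_i(s)$, some state outside $C$ has the menu $X_i(s)$, so the hypothesis holds.

(b) If two hubs intersect, each contains the other by the first condition of Definition 4. Nonzero functions with disjoint supports are linearly independent. So each of players 1 and 2 witnesses the second condition for at most $d$ hubs.

(c) Fix $V$. For a profile $\sigma$ of deterministic menu rules, let $f_\sigma(s)=(P_hV)(s,\sigma(s))$. For every player $i$ there is $\theta_i(\sigma_{-i})$ with $f_\sigma(s)=\langle\sigma_i(s),\theta_i(\sigma_{-i})\rangle$. Therefore $f_\sigma$ is constant on the cells of every player.

Suppose $(P_hV)(s,\mathbf x)\ne(P_hV)(s,\mathbf x')$, where $\mathbf x$ and $\mathbf x'$ differ only for player $j$. Extend them to profiles $\sigma,\sigma'$ that differ only in player $j$'s choice on $D=C_j(s)$. Then $f_\sigma-f_{\sigma'}$ is zero outside $D$ and a nonzero constant on $D$. It is constant on all cells, so $D$ is a union of cells of every player. For $i\in\{1,2\}\setminus\{j\}$, the function $\langle\phi_i,\theta_i(\sigma_{-i})-\theta_i(\sigma'_{-i})\rangle$ vanishes outside $D$ and does not vanish at $(s,x_i)$. So $D$ is a hub, and $j$ is a member.

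Changing one coordinate at a time now shows that the transition at $s$ depends only on the vectors of the members of the hub containing $s$, if there is one. Finally, $f_\sigma$ is constant on a hub, because the hub is a cell. So the transition does not depend on the state within the hub. ∎

## Appendix B. Proofs for Section 4

We write $\mathbb E^0$ for expectations in the reference game, which is the true game when $\nu=0$. Proposition 2 is always applied to the reference game. The condition on $\nu$ reads
$$\nu\le\frac{\alpha}{5H^2\sqrt{d\iota}}.\tag{2}$$
Under the same policy and from the same state, the state-action trajectories of the two games can be coupled to agree with probability at least $1-H\nu$. Hence the mean of a total reward, or of a return (1), differs between the games by at most $3H^2\nu\le\alpha$.

The number of episodes, and the number of events in the union bounds below, are polynomial in $m,H,d,\kappa,1/\epsilon$ and $\iota$. We take $c_0$ so large that $\iota\ge1+\log_2(1+3dHn)$ and that these events, each of probability at most $2e^{-\iota}$, have total probability at most $\delta$.

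### B.1 Counting and Stability

**Lemma 1.** *The following always hold.*

*(a) PReLF stops after $O(d^2H^3\iota^2n)$ episodes.*

*(b) A cell containing a frozen cell $C$ is frozen no later than $C$. At the start of a training episode, each unfrozen cell of step $l$ has been visited in fewer than $T\iota$ of the episodes numbered by LocalUpdate$(l)$.*

*(c) For each epoch, step and player, the regression list has at most $M=18d^2\iota^2/\alpha^2$ entries. The state is unresolved in at most $U=51d^2L\iota/\alpha^2$ of the numbered episodes.*

*Proof.* (a) A record is an integer at most $n$ and more than doubles at each change. It therefore changes at most $\iota$ times, and there are at most $3dH\iota+1$ epochs. An epoch has at most $3dHn$ training episodes. For each step, a training episode lies in at most $\iota$ dyadic windows, so an epoch has at most $3dH^2\iota n$ replay episodes.

(b) The only cell containing a hub is the hub itself. If $C\in\mathcal K$, a cell containing $C$ has at least as many visits in $I$, so it is already frozen or lies in $\mathcal K$. For the second claim, $\{1,\dots,t\}$ is a union of at most $\iota$ dyadic windows that have been processed. An unfrozen cell had fewer than $T$ visits in each.

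(c) With $k\le3dHn$ entries, the trace bound gives $\log\det\Sigma_{l,i}\le d\log(1+k)\le d\iota$. Each entry increases $\log\det\Sigma_{l,i}$ by at least $\log(1+\alpha^2/\beta^2)\ge\alpha^2/(2\beta^2)$. Hence $k\le M$. Every other unresolved visit increases the dimension of the span of a bucket, which happens at most $T\iota d$ times. Finally, $M+T\iota d\le U$. ∎

From now on, fix an epoch, its policy $\pi$ from line 3, and a player $i$. We often drop the index $i$. Let $\theta^*_l$ be the parameter of player $i$'s reference reward at step $l$ against the opponents' play under $\pi_l$. It exists because that play is a mixture of profiles of menu rules, and $\|\theta^*_l\|^2\le d$.

**Lemma 2 (Stability).** *Suppose that at the start of a training episode, $s$ is settled for player $i$ at step $l$ and $C_i(s)$ is unfrozen. Then each $x\in X_i(s)$ has reference mean reward $\langle x,\theta_l^*\rangle$ at $s$ under the current play. The same is true under $\pi_l$, even conditionally on player $i$'s recommendation.*

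*Proof.* Let $C$ be an unfrozen cell of an opponent. Each visit adds a state to at most one of player $i$'s buckets. By Lemma 1(b), some bucket therefore contains no state of $C$. Its menus span $X_i(s)$, so by Proposition 2(a) the rule on $C$ does not affect player $i$'s rewards at $s$.

Changing unfrozen cells one at a time, we see that these expected rewards are determined by the rounds drawn for the cohorts that already exist. Those rounds have the same law under the current play and under $\pi_l$. Under $\pi_l$ they are independent of player $i$'s recommendation, which is either deterministic or generated by a later cohort. ∎

**Decomposing the values.** Let $V_l$ be player $i$'s reference value under $\pi$. Let $V_l^\dagger$ be its largest reference value over the allowed modifications. Given the drawn rounds, the opponents use menu rules, so player $i$'s action matters only through its feature vector. The recommended action also carries no information beyond its vector. Thus $V^\dagger$ satisfies the Bellman equation with a maximum over $\Psi(X_i(s))$ at each state.

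If $C_i(s)$ is a hub, put $u_l(s)=u_l^\dagger(s)=0$. Otherwise let $u_l(s)$ be the immediate reference reward under $\pi_l$, and let $u^\dagger_l(s)$ be its maximum over $\Psi(X_i(s))$. By Proposition 2 there are numbers $W_l(D)\in[0,H]$ such that
$$V_l(s)=u_l(s)+\begin{cases}W_l(D)&\text{if $s$ lies in a hub $D$,}\\ \mathbb E^0[V_{l+1}(s_{l+1})\mid s_l=s]&\text{otherwise.}\end{cases}\tag{3}$$
Here $W_l(D)$ is the continuation value, plus the immediate reward if $i$ is a member. A non-member cannot affect the transition. So (3) also holds for $(V^\dagger,u^\dagger,W^\dagger)$, with suitable $W_l^\dagger(D)\in[0,H]$. At step $0$ we have $W_0=V_1(s_1)$ and $W_0^\dagger=V_1^\dagger(s_1)$.

Now let $t$ be a round of the hub $(h,D)$. For $l>h$, let $\bar u^t_l(s)$ be the reference mean of $\tilde r_{l,i}$ at $s$ in that episode. Define $\overline V^t_l$ by (3) with $(\bar u^t,\overline W)$ in place of $(u,W)$, and with $\overline V^t_{H+1}=0$. The reference mean of the return (1) in round $t$ is
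$$F_t=\mathbb E^0\big[r_{h,i}\mathbf 1\{i\text{ is a member}\}+\overline V^t_{h+1}(s_{h+1})\big].$$
It does not depend on the state in $D$. For a member, let $F_t(x)$ be this mean given that the member plays $x$. This is a linear function of $x$, determined before the round.

Let $\overline F_{h,D}$ be the average of $F_t$ over the rounds. Let $\zeta_t$ be the true expected number of steps $l>h$ at which the state is unresolved for player $i$, given the history up to $s_h$. Let $\zeta_{h,D}$ be the sum of $\zeta_t$ over the rounds of $(h,D)$.

### B.2 Concentration

**Lemma 3.** *With probability at least $1-\delta$, the following hold for every epoch and player.*

*(i) If $C_i(s)$ is frozen at step $l$ by the end of the epoch, then $u^\dagger_l(s)\le u_l(s)+7\alpha$.*

*(ii) At all times and for all $l$, $\|\hat\theta_{l,i}-\theta_l^*\|_{\Sigma_{l,i}}\le\beta$.*

*(iii) If $k=n_{h,D}\ge1$, then $|\widehat W_h(D)-\overline F_{h,D}|\le2\alpha+H^2\iota/(\alpha k)$. If moreover $i$ is a member of $D$, then*
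$$\max_{\psi}\frac1k\sum_{t=1}^k\mathbb E_{x\sim p^t_{i,D}}F_t(\psi(x))\le\overline F_{h,D}+12\alpha+\frac{16dLH^2}{\alpha k}.$$

*(iv) $\sum_{(h,D)\in\mathcal D}\zeta_{h,D}\le4HU$.*

*(v) In the last epoch, the true probability $\rho^\pi_{h,D}$ that $\pi$ visits $(h,D)$ satisfies $n\rho^\pi_{h,D}\le38\max\{n_{h,D},\iota\}$.*

*Proof.* We use Lemmas 9–11 of Appendix D.

(i) The claim is trivial for hubs. Let $C$ be frozen using the window $I$, and let $\rho$ be the probability that a replay episode reaches $C$. Then $\rho|I|$ is the sum, over the episodes of $I$, of the conditional probabilities of visiting $C$.

For each player $j$ and each $t_0\in I$, apply Lemma 9 to the later visits in $I$ to the cell that player $j$ occupied at step $l$ of episode $t_0$. This covers every visited cell with only $m|I|$ events. Taking $t_0$ to be the first visit to $C$ gives $T-1\le2\rho|I|+\iota$, so $\rho|I|\ge T/4$.

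In replay round $t$, player $i$'s reference reward on $C$ is a linear function $f_t$, the same at all states of $C$. The true mean differs from it by at most $\nu\le\alpha/(2\sqrt d)$. Lemma 11 bounds the average regret by $6\alpha+32dL/(\alpha T)\le7\alpha$.

By Lemma 1(b) and Proposition 2(a), $f_t$ depends only on this cohort and earlier ones. So $f_t$ is also the reward function under $\pi_l$, given that this cohort draws round $t$. The average regret therefore equals $u_l^\dagger(s)-u_l(s)$.

(ii) Write each regression reward as its true conditional mean plus noise. The noise is conditionally $\frac12$-sub-Gaussian. By Lemma 2, the mean is $\langle x,\theta^*_l\rangle+\xi$ with $|\xi|\le\nu$. This identity holds on every sample path, so it does not matter that $\theta_l^*$ depends on the future. With $\Sigma=\Sigma_{l,i}$,
$$\|\hat\theta_{l,i}-\theta^*_l\|_\Sigma\le\Big\|\sum x\cdot\text{noise}\Big\|_{\Sigma^{-1}}+\Big\|\sum x\xi\Big\|_{\Sigma^{-1}}+\|\theta^*_l\|\le\sqrt{d\iota}+\nu\sqrt M+\sqrt d\le\beta.$$
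The first term is bounded by Lemma 10 and $\log\det\Sigma\le d\iota$. The second uses $\mathbf X\Sigma^{-1}\mathbf X^\top\preceq I$ for the design matrix $\mathbf X$. The last step uses (2).

(iii) By the Azuma–Hoeffding inequality and a union bound over $k\le n$, the average $\widehat W_h(D)$ is within $2H\sqrt{\iota/k}\le\alpha+H^2\iota/(\alpha k)$ of the average of the true conditional means. Each such mean is within $\alpha$ of $F_t$.

For a member, apply Lemma 11 with $\rho=1$, $\gamma=\alpha/H$ and $f_t=F_t/(2H)$. The bias is at most $\frac32H\nu\le\gamma/(2\sqrt d)$ by (2). Multiplying the resulting bound by $2H$ gives the claim.

(iv) By Lemma 1(c), the realized number of unresolved steps in the epoch is at most $HU$. Apply Lemma 9 to the counts per round, divided by $H$. This bounds the sum by $2HU+2H\iota\le4HU$.

(v) Let $\rho$ be the probability that $\mu_{h,D}$ visits $(h,D)$. Apply Lemma 9 to the test that set the record (if any), to the training episodes, and to the final test. This gives
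$$c_{h,D}\le2n\rho+\iota,\qquad n\rho\le2n_{h,D}+2\iota,\qquad n\rho^\pi_{h,D}\le2n'_{h,D}+2\iota.$$
In the last epoch $n'_{h,D}\le2c_{h,D}$. Hence $n\rho^\pi_{h,D}\le16n_{h,D}+22\iota$. ∎

We denote the event of Lemma 3 by $\mathcal G$.

### B.3 Proofs for Markov CCE and Markov CE

**Lemma 4.** *On $\mathcal G$, for every round $t$ of a hub at step $h$, every $l>h$ and every $s$,*
$$u_l^\dagger(s)-7\alpha\le\bar u_l^t(s)\le u_l(s)+7\alpha+\mathbf 1\{s\text{ is unresolved at step $l$ in round }t\}.$$

*Proof.* If $C_i(s)$ is a hub, then $u_l^\dagger(s)=\bar u^t_l(s)=u_l(s)=0$. If $s$ is unresolved, then $\bar u^t_l(s)=1$ and both bounds hold. If $C_i(s)$ is any other frozen cell, then $\bar u^t_l(s)=u_l(s)$ by Lemma 1(b) and Proposition 2(a), and Lemma 3(i) applies.

In the remaining case, $s$ is settled and not wide. Lemma 2 gives $u^\dagger_l(s)=\max_{x\in X_i(s)}\langle x,\theta_l^*\rangle$. By Lemma 3(ii), all estimates on this menu are accurate to within $\alpha$. Therefore $u^\dagger_l(s)-2\alpha\le\bar u_l^t(s)\le u_l^\dagger(s)$.

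It remains to check that $u^\dagger_l(s)\le u_l(s)+7\alpha$. If the cell is frozen later, this is Lemma 3(i). Otherwise $s$ is still not wide at the end of the epoch, because $\Sigma_{l,i}$ only grows. The greedy choice of $\pi$ then loses at most $2\alpha$. ∎

**Lemma 5 (Optimism).** *On $\mathcal G$, for every $(h,D)\in\mathcal D$,*
$$W_h^\dagger(D)\le\overline W_h(D)+14\alpha+21\alpha(H-h).$$

*Proof.* We use downward induction on $h$. Fix a round $t$ of $(h,D)$. Lemma 4, the decomposition (3) and the induction hypothesis give, successively for $l=H+1,\dots,h+1$,
$$V^\dagger_l\le\overline V^t_l+21\alpha(H-l+1).$$
If $\overline W_h(D)=H$, there is nothing to prove. Otherwise $k=n_{h,D}\ge1$, and on $D$ the members play a uniformly random one of the $k$ rounds. For a member, Lemma 3(iii) gives
$$\begin{aligned}W^\dagger_h(D)&\le\max_\psi\frac1k\sum_{t=1}^k\mathbb E_{x\sim p^t_{i,D}}F_t(\psi(x))+21\alpha(H-h)\\&\le\widehat W_h(D)+b(k)+14\alpha+21\alpha(H-h).\end{aligned}$$
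For a non-member, the same chain holds with $\overline F_{h,D}$ in place of the maximum. ∎

**Lemma 6.** *On $\mathcal G$, in the last epoch, $\overline W_0-V_1(s_1)\le15\alpha H$.*

*Proof.* Let $E_h(D)=\max\{\overline W_h(D)-W_h(D),0\}\le H$, and let $E_{H+1}=0$. Suppose $k=n_{h,D}\ge1$. Lemma 3(iii) gives $\overline W_h(D)\le\overline F_{h,D}+2\alpha+2b(k)$. Expanding (3) up to the next hub,
$$\overline F_{h,D}-W_h(D)=\frac1k\sum_{t=1}^k\mathbb E_t^0\Big[\sum_{l=h+1}^{\min\{\tau,H\}}(\bar u_l^t-u_l)(s_l)+(\overline W_\tau-W_\tau)(D_\tau)\Big],$$
where $\mathbb E^0_t$ refers to round $t$ and $W_{H+1}=0$.

Transitions outside hubs do not depend on actions. So the law of $(s_{h+1},\dots,s_\tau)$, averaged over $t$, is its law under $\pi$ given $s_h\in D$. By the coupling, the reference expected number of unresolved steps in round $t$ is at most $\zeta_t+H^2\nu\le\zeta_t+\alpha$. Lemma 4 now yields
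$$E_h(D)\le3\alpha+e_{h,D}+\mathbb E^0_\pi\big[7\alpha(\min\{\tau,H\}-h)+E_\tau(D_\tau)\,\big|\,s_h\in D\big],\tag{4}$$
where $e_{h,D}=\min\{H,\,2b(k)+\zeta_{h,D}/k\}$. The truncation at $H$ is valid because $E_h(D)\le H$. For the same reason, (4) holds with $e_{h,D}=H$ when $k=0$.

Unroll (4) from step $0$. Replacing the reference law of the trajectory by the true law costs at most $H(H+1)\cdot H\nu\le\alpha H$. We obtain
$$E_0\le3\alpha(H+1)+7\alpha H+\alpha H+\sum_{(h,D)\in\mathcal D}\rho^\pi_{h,D}\,e_{h,D}.$$
Considering $k<\iota$ and $k\ge\iota$ separately gives $\max\{k,\iota\}\,e_{h,D}\le35dLH^2/\alpha+\zeta_{h,D}$. By Lemma 3(iv) and (v), the bound $|\mathcal D|\le3dH$, and the choice of $n$,
$$\sum_{(h,D)\in\mathcal D}\rho^\pi_{h,D}\,e_{h,D}\le\frac{38}{n}\Big(\frac{105d^2LH^3}{\alpha}+\frac{204Hd^2L\iota}{\alpha^2}\Big)\le\alpha H.$$
Hence $E_0\le15\alpha H$. ∎

**Proof of Theorems 1 and 2.** On $\mathcal G$, Lemmas 5 and 6 show that for the output policy and every player,
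$$V_1^\dagger(s_1)-V_1(s_1)\le35\alpha H+15\alpha H=\epsilon/2.$$
The value of any Markov policy differs between the two games by at most $\alpha$. So the true gap is at most $\epsilon/2+2\alpha\le\epsilon$. The output is Markov because the rounds are drawn afresh at every step. By Lemma 1(a), the number of episodes is
$$O(d^2H^3\iota^2n)=\widetilde O\big(d^4\kappa\,(H^7\epsilon^{-2}+H^6\epsilon^{-3})\big).$$
Substituting the two values of $\kappa$ proves both theorems. ∎

## Appendix C. Proofs for Section 5

Throughout, $\epsilon$ is smaller than a universal constant. Set
$$k=\lceil20\log(1/\epsilon)\rceil,\quad G=\Big\lfloor\min\Big\{\frac m{2k},\frac1{8k^2\epsilon}\Big\}\Big\rfloor,\quad\Delta=8k^3\epsilon,\quad N_0=\Big\lfloor\frac1{32\Delta^2}\Big\rfloor.$$
Then $1\le G<2^k$ and $\Delta\le1/4$.

**The games.** A game is indexed by passwords $z_1,\dots,z_G\in\{0,1\}^k$. Group $j\in[G]$ consists of $k$ *typists* and $k$ *readers*, with one of each for every bit $b\in[k]$. All remaining players have zero reward and no effect. Every action set is $\{0,1\}$. The states are $s_1$ and the pairs $(j,v)$ with $0\le j\le G$ and $v\in\{0,1\}$.

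*Step 1.* At $s_1$, let $a_j\in\{0,1\}^k$ be the string played by the typists of group $j$. Each of them receives $\mathbf 1\{a_j=z_j\}$. Let
$$J=\min\big\{G,\;1+\max\{j:a_j=z_j\}\big\},\qquad\max\emptyset=0.$$
One of two transitions occurs, each with probability $1/2$.

- *Audit.* Draw $(j,b)$ uniformly from $[G]\times[k]$ and move to $(j,a_{j,b})$.
- *Jump.* Draw $\ell\in\{0,\dots,k-1\}$ and $v\in\{0,1\}$ uniformly and move to $(2^\ell\lfloor J/2^\ell\rfloor,v)$.

*Step 2.* At $(j,v)$ with $j\ge1$, let $a'_j$ be the string played by the readers of group $j$. A fresh *signal* $\omega\in\{0,1\}^k$ is drawn. Its bits are independent, and each agrees with the corresponding bit of $z_j$ with probability $\frac12+\Delta$. Reader $(j,b)$ receives $\mathbf 1\{a'_{j,b}=\omega_b\}$. Typist $(j,b)$ receives $\mathbf 1\{a_j'=z_j\text{ and }v=z_{j,b}\}$.

All other rewards are zero, and all other transitions lead to $(0,0)$.

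**Linearity.** A player of group $j$ divides the states into four classes: $\{s_1\}$, $\{(j,0)\}$, $\{(j,1)\}$ and the rest. Its features are the one-hot encoding of the class and its own action, so $d=8$. Idle players use the classes of group 1. For any $V$ and any rules of the opponents, the $Q$-function is constant on the fourth class. So the game is linear for all rules.

**Lemma 7.** *Under any $\epsilon$-approximate Markov CCE, $\Pr(a_G=z_G)\ge1/2$.*

*Proof.* Suppose $\Pr(J\ge j)\ge1/2$ for some $j\in[G]$. This is true for $j=1$. We will find $j'\in\{j,\dots,G\}$ with $\Pr(a_{j'}=z_{j'})\ge1/2$. Then either $j'=G$ or $\Pr(J\ge j'+1)\ge1/2$, and the lemma follows by iteration.

*Some group is visited often.* When $J\ge j$, take the largest $\ell$ such that $[j,J]$ contains a multiple of $2^\ell$. Then $\ell<k$. The multiple is unique, since one of any two consecutive multiples is divisible by $2^{\ell+1}$. So
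$$2^\ell\lfloor J/2^\ell\rfloor=2^\ell\lceil j/2^\ell\rceil.$$
By the pigeonhole principle, this equality has probability at least $1/(2k)$ for some fixed $\ell$. Let $j'=2^\ell\lceil j/2^\ell\rceil$ for that $\ell$. Each of the states $(j',0)$ and $(j',1)$ is then reached with probability at least $1/(8k^2)$.

*Its readers are correct.* Suppose reader $(j',b)$ plays the wrong bit at $(j',v)$ with probability $p$. By always playing $z_{j',b}$, it gains at least $2\Delta p/(8k^2)=2k\epsilon p$. Hence $p\le1/(2k)$. So $a'_{j'}=z_{j'}$ with probability at least $1/2$ at each of the two states.

*Its typists are correct.* The policy is Markov, so the play at step 2 depends only on the state. For typist $(j',b)$, the state $(j',z_{j',b})$ is worth at least $1/2$, and the state $(j',1-z_{j',b})$ is worth $0$.

Let this typist deviate to $z_{j',b}$, and consider a joint recommendation in which its bit was wrong. Through audits it gains at least $1/(4Gk)$. The jump is unchanged unless the deviation completes the password. In that case the typist gains $1$ at step 1 and loses at most $1/2$ through the jump.

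So its bit is wrong with probability at most $4Gk\epsilon\le1/(2k)$. A union bound over $b$ gives $\Pr(a_{j'}=z_{j'})\ge1/2$. ∎

**Lemma 8.** *Draw the passwords independently and uniformly. For any algorithm that plays $N'\le GN_0/8$ episodes, the probability that $a_G=z_G$ in some episode is less than $1/3$.*

*Proof.* Say that $z_j$ is *entered* if $a_j=z_j$ at step 1, or if $a'_j=z_j$ at a state $(j,v)$. Let $B_j$ be the event that $z_j$ is entered while fewer than $N_0$ signals have been drawn for group $j$.

To bound $\Pr(B_j)$, draw all signals in advance. Reveal the first $N_0$ signals of group $j$, the other passwords, and all randomness that is independent of $z_j$. With this information, simulate the interaction until these $N_0$ signals are used up or the episodes end, treating every attempt at $z_j$ as wrong. This produces a list of at most $2N'$ attempts. The real interaction agrees with the simulation until the first correct attempt, so on $B_j$ the list contains $z_j$.

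The divergence between Bernoulli distributions with means $\frac12\pm\Delta$ is at most $16\Delta^2$. By Pinsker's inequality, the two possible laws of the $N_0$ observations of one bit have total variation distance at most $\sqrt{8N_0\Delta^2}\le1/2$. So the best guess of one bit succeeds with probability at most $3/4$. The bits and their observations are independent across $b$, so each list entry equals $z_j$ with probability at most $(3/4)^k\le\epsilon^5$. Therefore
$$\sum_j\Pr(B_j)\le2GN'\epsilon^5\le2\epsilon.$$

The number of audits of a given group is binomial with mean at most $N_0/16$. By the Chernoff bound, it reaches $N_0$ with probability at most $2^{-N_0}$. For small $\epsilon$ we have $2\epsilon+G2^{-N_0}<1/3$.

Suppose that no $B_j$ occurs, that every group has fewer than $N_0$ audits, and that $a_G=z_G$ in some episode. For $j\in[G]$, consider the first episode in which $a_{j'}=z_{j'}$ for some $j'\ge j$. In all earlier episodes $J\le j$, so the groups above $j$ were reached only through audits. They have had fewer than $N_0$ signals, so their passwords cannot be entered at this point. Hence $z_j$ is entered.

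Thus every password is entered, and every group receives at least $N_0$ signals. Each episode produces at most one signal, so $N'\ge GN_0$. This is a contradiction. ∎

**Proof of Theorem 3.** Run the algorithm on a game with random passwords, and then play its output for one more episode. By Lemma 7, $a_G=z_G$ in this episode with probability at least $\frac23\cdot\frac12=\frac13$. Lemma 8 gives
$$N+1>\frac{GN_0}8=\Omega\Big(\frac{\min\{m,1/\epsilon\}}{k^8\epsilon^2}\Big).\qquad∎$$

## Appendix D. Technical Tools

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^a$ with probability at most $e^{-a}$. The bounds below hold uniformly in time, so they also apply to sequences that stop at a random time.

**Lemma 9.** *Let $Y_t\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-2e^{-\iota}$, for all $k$,*
$$\sum_{t\le k}Y_t\le2\sum_{t\le k}\mu_t+\iota\qquad\text{and}\qquad\sum_{t\le k}\mu_t\le2\sum_{t\le k}Y_t+2\iota.$$

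*Proof.* By convexity, the conditional means of $e^{Y_t}$ and $e^{-Y_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$, respectively. Apply Ville's inequality to the two resulting supermartingales. ∎

**Lemma 10** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_t\in\mathbb R^d$ be predictable, let $\varepsilon_t$ be conditionally $\sigma$-sub-Gaussian, and let $\Sigma_k=I+\sum_{t\le k}x_tx_t^\top$. With probability at least $1-e^{-\iota}$, for all $k$,*
$$\Big\|\sum_{t\le k}x_t\varepsilon_t\Big\|^2_{\Sigma_k^{-1}}\le\sigma^2(\log\det\Sigma_k+2\iota).$$

**Lemma 11.** *Run Bandit$(X,\gamma)$ with $\gamma\le1/2$. Suppose that, given the past, each round is active with probability $\rho>0$. Suppose also that in an active round the conditional mean of $y_t$ given $x_t$ is within $\xi\le\gamma/(2\sqrt d)$ of $f_t(x_t)$, where $f_t$ is a predictable linear function with values in $[0,1]$ on $X$. Then with probability at least $1-2e^{-\iota}$, for all $k\ge1$ and $\psi\in\Psi(X)$,*
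$$\frac1k\sum_{t=1}^k\mathbb E_{x\sim p_t}\big[f_t(\psi(x))-f_t(x)\big]\le6\gamma+\frac{8dL}{\gamma\rho k}.$$

*Proof.* Write $g_t(\psi)=f_t(z_t(\psi))$, $v_t(\psi)=\|z_t(\psi)\|^2_{\Gamma_t^{-1}}$ and $\hat g_t(\psi)=z_t(\psi)^\top\Gamma_t^{-1}x_ty_t$. Since $\Gamma_t\succeq\gamma\mathbb E_\lambda xx^\top$, both $|\hat g_t|$ and $v_t$ are at most $d/\gamma=1/(4\eta)$. As $\eta\le1/8$, we get $|\eta\tilde g_t|\le1$.

In an active round, conditionally on the past,
$$|\mathbb E\hat g_t-g_t|\le\xi\sqrt{v_t}\le\frac{\eta v_t}2+\frac\gamma2,\qquad\mathbb E\tilde g_t^2\le2v_t+32\eta^2v_t^2\le3v_t.$$
We use $e^u\le1+u+u^2$ for $|u|\le1$ and average over whether the round is active. This gives
$$\mathbb Ee^{-\eta\tilde g_t}\le1-\rho\eta\Big(g_t-\frac\gamma2\Big),\qquad\mathbb Ee^{\eta\tilde g_t}\le1+\rho\eta\Big(g_t+\frac\gamma2+\frac{15}2\eta v_t\Big).\tag{5}$$

Let $\bar g_t=\mathbb E_{\bar p_t}f_t$. Stationarity of $\bar p_t$ gives $\sum_\psi q_t(\psi)g_t(\psi)=\bar g_t$. Together with Jensen's inequality and $\bar p_t\le2p_t$, it also gives
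$$\sum_\psi q_t(\psi)v_t(\psi)\le\mathbb E_{\bar p_t}\|x\|^2_{\Gamma_t^{-1}}\le2d.$$
By (5), the normalizer $Z_t=\sum_\psi q_t(\psi)e^{\eta\tilde g_t(\psi)}$ therefore has conditional mean at most $\exp(\rho\eta(\bar g_t+\frac{17}4\gamma))$.

Apply Ville's inequality, with a union bound over $\psi$. With probability at least $1-2e^{-\iota}$, for all $k$ and $\psi$,
$$\rho\eta\sum_{t\le k}\Big(g_t(\psi)-\frac\gamma2\Big)\le\eta\sum_{t\le k}\tilde g_t(\psi)+\kappa+\iota,\qquad\sum_{t\le k}\log Z_t\le\rho\eta\sum_{t\le k}\Big(\bar g_t+\frac{17}4\gamma\Big)+\iota.$$
Since $q_{k+1}(\psi)\le1$, we also have $\eta\sum_{t\le k}\tilde g_t(\psi)\le\kappa+\sum_{t\le k}\log Z_t$. Combining the three inequalities,
$$\frac1k\sum_{t\le k}\big(g_t(\psi)-\bar g_t\big)\le\frac{19}4\gamma+\frac{2L}{\rho\eta k}.$$
Finally, the regret of round $t$ under $p_t$ is at most $(1-\gamma)(g_t(\psi)-\bar g_t)+\gamma$. Substituting $\eta=\gamma/(4d)$ completes the proof. ∎
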